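# Polynomial-Time Near-Optimal Scheduling over Fixed Markov Channels with Geometric, Planar or Lossy Heterogeneous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmitters that learn one another's channel and queue states with unequal delays must schedule without a common view of the network. The known policies for the full throughput region $\Lambda$ of this model search a space that can be doubly exponential in the number $L$ of links. The fast link-elimination policies of Narasimha, Kuri and Sunny have no approximation guarantee.

We fix the Markov channel law and assume independent links and perfect collisions. Under complete interference, we prove that a number of contending links independent of $L$ achieves a fraction $1-\epsilon$ of the optimal weighted throughput in three settings:

- delays of bounded growth, which include distance-based delays at any node density;
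- hop distances in a planar control network;
- arbitrary delays, when state reports are lost independently with any fixed positive probability.

This gives a distributed policy that supports $(1-\epsilon)\Lambda$. It takes linear time per slot in the first two settings and polynomial time in the third, where it also handles geometric interference. For arbitrary lossless delays and complete interference, it supports a fraction $1-\epsilon$ of the region achievable by elimination rules. The constants are very large, and approximating all of $\Lambda$ for arbitrary lossless delays remains open.

## I. Introduction

Interference forces wireless links to take turns, and fading makes it profitable to give the turn to a link whose channel is good. When a controller knows all current queue lengths and channel states, the Max-Weight policy of Tassiulas and Ephremides [3] does this in a throughput-optimal way. In a distributed network, this network-state information (NSI) arrives late. Ying and Shakkottai [4] treated transmitters that know their own state at once and all other states after a common delay. They also obtained a near-optimal algorithm for mobile networks with delayed information by partitioning the geographic region [5].

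Reddy, Banerjee, Gopalan, Shakkottai and Ying [1] allowed a different delay for each pair of links. They described a throughput region $\Lambda$ and a threshold policy for it, called the $R$ policy in [2]. Each slot then poses a team decision problem, a class that is NP-hard in general [6]. The difficulty is present even when all links interfere with one another, where ordinary Max-Weight only has to find the largest of $L$ numbers.

Narasimha, Kuri and Sunny [2] showed that the search space of the $R$ policy can be doubly exponential in $L$. Their $H$ policy has a smaller search space, with the same type of growth. They therefore proposed two polynomial-time policies, LC-ELDR and LC-ERDMC, which discard links one by one so that the survivors share fresher information. Their evidence of near-optimality is numerical, and they asked whether an optimal elimination strategy exists and what its structure is.

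We address the question behind that work: can a polynomial-time policy provably support almost all of $\Lambda$? To our knowledge, no such guarantee was available for heterogeneous delays.

### A. Our Contributions

Throughout, the channel law is fixed, links are independent and collisions are perfect. Interference is complete unless stated otherwise. We show that elimination should stop at a constant number $K$ of links, which then contend optimally among themselves.

1. For lossless delay tables of bounded growth, and for lossless hop distances in planar graphs, $K$ links achieve a fraction $1-\epsilon$ of the optimum for every weight vector (Theorem 1(a),(b)). Here $K$ does not depend on the number of links, their density or the largest delay.

2. The same holds for *every* delay table if reports are lost independently with a fixed probability $\delta>0$, however small (Theorem 1(c)). The benchmark is the optimum of the lossy network, and $K$ depends on $\delta$.

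3. Elimination down to one link can be arbitrarily far from optimal (Example 1). Within the class of elimination rules, and for every lossless table, it is nearly optimal to discard all but $K$ links before looking at any channel state (Theorem 2).

4. We obtain a policy that supports $(1-\epsilon)\Lambda$, with a polynomial backlog bound (Theorem 3). It takes linear time per slot in the settings of item 1. It takes polynomial time in the setting of item 2, where it extends to geometric interference in the plane.

These results concern dependence on $L$. Our bounds on $K$ are towers of exponentials in $1/\epsilon$, and in the planar case the proof gives no explicit bound. We do not claim a practical implementation.

The proofs borrow several ideas. Mixing estimates for this model appear in [1]; we use Doeblin's coupling to get one that is free of $L$. The planar case combines the distance-preserving deletion of Dvořák and Lahiri [11] with a well-quasi-ordering argument in the style of Fellows and Langston [13]. Hypercontractivity limits agreement between noisy observers, as in Bogdanov and Mossel [15]. Replacing a sunflower by its core goes back to Razborov [17], and the shifting argument to Hochbaum and Maass [8].

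## II. System Model

We use the model of [1], [2], with optional report losses added.

### A. Network and Interference Model

The set $\mathcal L$ has $L\ge2$ links. Their rates $C_l[t]$ are independent stationary copies of an irreducible aperiodic Markov chain on the nonnegative integers $c_1<\dots<c_M$, with $c_M>0$. The chain has transition matrix $P$, stationary law $\pi$ and mean $\bar c$. Put $\pi_*=\pi(c_M)$. All constants may depend on this chain.

A transmission on link $i$ is served at rate $C_i[t]$ if no link in its interference set $I_i$ transmits, and at rate $0$ otherwise. Interference is *complete* if $I_i=\mathcal L\setminus\{i\}$ for all $i$. It is *geometric*, with a fixed range $\rho\ge1$, if links have positions in the plane, distinct links within distance $1$ interfere with each other, and links more than $\rho$ apart do not.

### B. Traffic Model and Queue Dynamics

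Arrival vectors are i.i.d. over time and independent of channels and losses, with $0\le A_l[t]\le A_{\max}$ and mean $\lambda_l$. If $S_l[t]$ is the offered service, then
$$Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+ .$$
A policy *supports* $\lambda$ if the time-averaged expected backlog is bounded.

### C. Information Model

The delays $\tau_i(j)$ are nonnegative integers known to everyone, with $\tau_i(i)=0$ and maximum $\tau_{\max}$. In slot $u$, link $j$ issues a report of its channel and queue history through $u$. The report reaches transmitter $i\ne j$ in slot $u+\tau_i(j)$ unless it is lost. Losses have probability $\delta\in[0,1)$ and are independent across triples $(i,j,u)$ and of the channels. Transmitters may store what they receive. The setting of [1], [2] is $\delta=0$.

Let $m_j=\min_{i\ne j}\tau_i(j)$. A *cell* is a set of links in which $\tau_i(j)=m_j$ for all distinct members $i,j$. Thus nobody hears a link sooner than its cellmates do. Two cells are *$D$-adjacent* if $\min(\tau_i(j),\tau_j(i))\le D$ for some $i$ in one and $j$ in the other. Each cell is $D$-adjacent to itself.

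A table has *growth at most $\Delta(\cdot)$* if the links are partitioned into cells so that, for every $D$, each cell is $D$-adjacent to at most $\Delta(D)$ cells. Cells may be arbitrarily large. The following families have a growth function that does not depend on $L$:

- Homogeneous delays, with one cell.
- $\tau_i(j)=\psi(\|z_i-z_j\|)$ for distinct positions in a fixed dimension, where $\psi$ is a fixed, unbounded, nondecreasing function from $(0,\infty)$ to the nonnegative integers. Since $\psi$ is constant near $0$, small grid cubes are cells.
- Hop counts in unit-disk graphs of any density, or in graphs of bounded degree.

A table is *planar* if the links are distinct vertices of a connected planar graph $G$ and $\tau_i(j)=\operatorname{dist}_G(i,j)$. The other vertices are relays. Degrees are unrestricted.

### D. Throughput Region

A *rule* $f$ assigns each transmitter a decision $f_i\in\{0,1\}$, which depends on its own channel history and on the channel reports it has received by time $t$. Define
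$$S_i(f)=\mathbb E\Big[C_i[t]\,f_i\prod_{j\in I_i}(1-f_j)\Big],\qquad V(w)=\sup_f\sum_i w_iS_i(f)\quad(w\ge0).$$
We call $w_iS_i(f)$ the *contribution* of link $i$, and the sum of the contributions the *value* of $f$.

Let $\Lambda$ be the closed convex hull of the vectors $S(f)$. For $\delta=0$ it contains the regions defined in [1], [2], whose rules read a finite part of the same histories. As in those definitions, $\Lambda$ does not count channel information that might be inferred from queue movements or collision feedback.

Rules may use a shared random seed. This does not increase $V(w)$, since the seed can be fixed at a value that does at least as well as the average.

## III. Brief Description of the Earlier Policies

The $R$ and $H$ policies take delayed queue lengths as weights and maximize over threshold rules for all $L$ links.

For $\delta=0$ and complete interference, an *elimination rule* starts with all links active. In each round it replaces the active set by a proper subset, chosen using only channel states known to every currently active transmitter. It stops when at most one link remains, and that link transmits. For fixed weights, LC-ELDR and LC-ERDMC are elimination rules. Let $V_{\rm el}(w)$ and $\Lambda_{\rm el}$ be the optimal value and the region for this class.

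*Example 1.* Let rates be i.i.d. over time, equal to $1$ with probability $1/L$ and to $0$ otherwise. Let all off-diagonal delays be $1$. Information shared by two links is independent of the current rates, so every elimination rule has throughput at most $1/L$. If each link transmits exactly when its rate is $1$, as in channel-aware ALOHA [7], the throughput is $(1-1/L)^{L-1}\ge1/e$. Hence no elimination strategy guarantees a positive fraction of $\Lambda$ uniformly over channels and networks.

*Example 2.* Take three links with i.i.d. rates, equal to $1$ with probability $1/4$ and to $0$ otherwise. Let $\tau_i(i+1)=0$ and $\tau_i(i-1)=1$, with indices modulo $3$. Let link $i$ transmit when $C_i[t]=1$ and $C_{i+1}[t]=0$. This rule never collides and has throughput $9/16$. An elimination rule must discard its first link blindly, so it achieves at most $7/16$. Elimination is therefore not optimal even among collision-free rules.

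## IV. The Small-Contention Policy

### A. Few Links and a Short Memory Suffice

Let $d_i(j)$ be the age of the newest report on $j$ held by $i$, capped at $D+1$, and let $d_i(i)=0$. In a *$D$-rule*, $f_i$ depends only on the numbers $d_i(j)$ and the states $C_j[t-s]$ with $d_i(j)\le s\le D$. A *$(K,D)$-rule* is a $D$-rule in which only a fixed set of at most $K$ links may transmit, and these links read no link outside the set. Let $V_D(w)$ and $V_{K,D}(w)$ be the corresponding optimal values.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there is $D=O(\log(2/\epsilon))$, depending only on $\epsilon$ and the channel, such that every rule $f$ has a randomized $D$-rule $f'$ with $S_i(f')\ge(1-\epsilon)S_i(f)$ for all $i$. If $f$ is an elimination rule, so is $f'$.*

The proof is in Appendix A. Our main result is the following.

**Theorem 1.** *Fix the channel and $\epsilon\in(0,1)$. In each case below there are constants $K,D$ such that every network of that kind satisfies*
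$$V_{K,D}(w)\ge(1-\epsilon)V(w)\qquad\text{for all }w\ge0 .$$

*(a) $\delta=0$, interference is complete, and the table has growth at most $\Delta(\cdot)$. Here $K$ also depends on $\Delta$.*

*(b) $\delta=0$, interference is complete, and the table is planar.*

*(c) $\delta>0$, the table is arbitrary, and the links can be partitioned into at most $b$ sets of mutually interfering links. Here $K$ also depends on $\delta$ and $b$.*

Complete interference is the case $b=1$ of (c). The three parts are proved in Appendices B, C and D.

It is not enough to keep the links that contribute most, since an optimal rule may give every link a negligible share. In (a), small teams of cellmates imitate the discarded links. In (c), losses prevent many low-contribution links from coordinating, so a sample of them can replace the rest by transmitting more often.

**Theorem 2.** *Fix the channel and $\epsilon\in(0,1)$. There are constants $K,D$ with the following property. For $\delta=0$, complete interference, every delay table and every $w\ge0$, some $(K,D)$-rule is an elimination rule of value at least $(1-\epsilon)V_{\rm el}(w)$.*

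The proof is in Appendix E.

### B. The Policy and Its Computational Complexity

We consider four settings. In each, $V^*(w)=\max_{s\in\Lambda^*}w\cdot s$.

| Setting | Losses | Delay table | Interference | Benchmark $\Lambda^*$ | Time per slot |
|---|---|---|---|---|---|
| 1 | $\delta=0$ | growth at most $\Delta$ | complete | $\Lambda$ | $O(L)$ |
| 2 | $\delta=0$ | planar, $G$ has $n_G$ vertices | complete | $\Lambda$ | $O(n_G)$ |
| 3 | fixed $\delta>0$ | arbitrary | complete or geometric | $\Lambda$ | $O(L^K)$ |
| 4 | $\delta=0$ | arbitrary | complete | $\Lambda_{\rm el}$ | $O(L^K)$ |

Time counts arithmetic operations and table lookups. Static data, such as the cells and their adjacency lists, are supplied in advance.

**Proposition 1.** *Fix the channel, $\epsilon\in(0,1)$ and one of the four settings. A deterministic algorithm computes from $w$, in the stated time, a $D$-rule $f^w$ of value at least $(1-\epsilon/4)V^*(w)$.*

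The proof is in Appendix F. The *small-contention policy* with lag $T$ does the following in each slot $t\ge T$.

- **Step 1:** Each transmitter sets $w_l=Q_l[t-T]$ for all $l$ and computes $f^w$. If it is missing a weight, it stays silent.
- **Step 2:** Transmitter $i$ evaluates $f_i^w$ on its own observations and transmits if the result is $1$.

### C. Throughput and Delay Performance

**Theorem 3.** *Fix the channel, $\epsilon\in(0,1)$ and one of the four settings. For a suitable $T=\tau_{\max}+O(\log(L/\epsilon))$, the small-contention policy supports every $\lambda$ with $\lambda\le(1-\epsilon)s$ for some $s\in\Lambda^*$. With $a=\max(A_{\max},c_M)$,*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\Big[\max_lQ_l[t]\Big]\le\frac{La^2(2T+1)}{\epsilon\,\bar c}.$$

The proof is in Appendix G.

## V. Conclusion

For a fixed channel and complete interference, the search in the $R$ and $H$ policies can be restricted to a constant number of links at an arbitrarily small loss. We proved this for delays of bounded growth, for planar delays, and for all delays under independent report losses. For arbitrary lossless tables we proved it only relative to elimination rules. Whether it holds there relative to all of $\Lambda$ remains open, as does the true size of $K$.

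## Appendix A: Proof of Lemma 1

Choose $m$ such that all entries of $P^m$ are at least some $\beta>0$. Choose $D$ with $(1-\beta)^{\lfloor D/m\rfloor}\le\epsilon$.

Let the seed contain an independent stationary copy $Z_j$ of each channel. Let $\sigma_j$ be the first time $u\ge t-D$ at which $Z_j[u]=C_j[u]$. Exchange the two paths at $\sigma_j$: the path $Y_j$ follows $Z_j$ and then $C_j$, while $Y_j'$ follows $C_j$ and then $Z_j$.

By the strong Markov property, $Y_j$ and $Y_j'$ are again independent stationary copies of the chain. Their first meeting from time $t-D$ on is at $\sigma_j$. Given the whole path $Y_j$, the chain $Y_j'$ hits it at the end of each block of $m$ steps with conditional probability at least $\beta$. Hence
$$\Pr(\sigma_j>t\mid Y_j)\le\epsilon .$$

The history of $Y_j$ through any time $u$ is determined by the seed and the states of $C_j$ in $[t-D,u]$. So the transmitters can run $f$ on the paths $Y_j$. Any part of the loss pattern of $i$ not determined by $d_i(\cdot)$ is resampled from its conditional law, using an independent part of the seed. This defines a randomized $D$-rule $f'$.

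Given all the paths $Y_j$ and the loss patterns, the decisions are fixed, and $C_i[t]=Y_i[t]$ with probability at least $1-\epsilon$. Rates are nonnegative, so $S_i(f')\ge(1-\epsilon)S_i(f)$. If every member of a set knows $C_j$ through time $u$, every member also knows $Y_j$ through time $u$. Thus elimination rules are preserved. ∎

**Conventions for Appendices B–E.** Fix $D$ as above. Scale so that $c_M=\max_iw_i=1$, and assume $1/\epsilon$ is an integer. A single link achieves value at least $\pi_*$. It therefore suffices to come within an additive $O(\epsilon)$ of the best $D$-rule (the best elimination $D$-rule in Appendix E), and then rescale $\epsilon$. In Appendices B and C we first round the weights down to multiples of $\epsilon$, which costs at most $\epsilon$.

The *window* of link $j$ is $x_j=(C_j[t-D],\dots,C_j[t])$. Let $\Omega$ be the set of windows of positive probability, and let $p\in(0,1/2]$ be a lower bound on their probabilities.

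To *freeze* a set of links, silence them and let the other links use seed-generated copies of their windows and report losses. No other link's contribution decreases. After fixing the seed, we obtain a $D$-rule on the remaining links whose value is at least their original total contribution.

Other symbols are local to each appendix.

## Appendix B: Proof of Theorem 1(a)

Write $\Delta=\Delta(D)$, and cap all delays and all $m_j$ at $D+1$. Let $\nu(q,\eta)$ be an integer with this property: among $\nu(q,\eta)$ or more independent events, each of probability at least $q$, the probability that at most one occurs is at most $\eta$.

*Layers.* We build sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_{1/\epsilon}$, where $F_r$ has at most $k_r$ links in each cell and $k_0=0$.

Two links outside $F_r$ are in the same *$r$-class* if they have the same cell, the same weight, the same $m_j$ and the same delay $\tau_j(h)$ for each $h\in F_r$. At most $\Delta k_r$ links of $F_r$ lie in cells adjacent to a given cell. So each cell has at most
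$$n_r=(1+1/\epsilon)(D+2)^{1+\Delta k_r}$$
classes. Set
$$q_r=p^{1+\Delta k_r},\qquad N_r=\Delta^2\nu(q_r,\epsilon),\qquad \eta_r=\frac{\epsilon}{N_rn_r},\qquad g_r=\nu(p,\eta_r),$$
and choose $s_r$ with $g_r(1-p)^{s_r}\le\eta_r$.

Form $F_{r+1}$ by adding $g_rs_r$ links from each $r$-class, or the whole class if it is smaller. Put $k_{r+1}=k_r+n_rg_rs_r$. This construction uses only the weights and the table.

*Conditioning.* Take an optimal $D$-rule. Its value is at most $1$, so some layer $F_{r+1}\setminus F_r$ contributes at most $\epsilon$. Freeze that layer, and call the links outside $F_{r+1}$ *bulk links*.

Split the window of a bulk link $j$ into its *public part*, of ages at least $m_j$, and its *private part*, which no other transmitter sees. Condition all public parts on values $z_j$ for which the conditional value is at least $V_D-\epsilon$.

In this conditioned system the windows are independent. Each decision depends only on the link's own window and on at most $\Delta k_r$ windows of $F_r$. A link that transmits with positive probability therefore does so with probability at least $q_r$. Call a cell *busy* if it contains such a link.

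Each cell shares an adjacent cell with at most $\Delta^2$ cells. If there are $N_r$ busy cells, then $\nu(q_r,\epsilon)$ of them have pairwise disjoint sets of adjacent cells. Transmissions in these cells are independent, so the conditional value is at most $\epsilon$. Then $V_D\le2\epsilon$ and there is nothing to prove. We may thus assume that the busy cells number fewer than $N_r$, and so contain at most $N_rn_r$ classes.

*Pruning.* All members of an $r$-class $\Gamma$ have the same view $y$ of the windows of $F_r$. Let $\Gamma(y)$ be the set of bulk members that transmit with positive probability under view $y$. Given the windows of $F_r$, they transmit independently, each with probability at least $p$.

Whenever $|\Gamma(y)|>g_r$, silence $\Gamma(y)$ under that view. This can reduce the payoff only on outcomes where at most one of them was transmitting. The total loss is at most $N_rn_r\eta_r=\epsilon$. From now on $|\Gamma(y)|\le g_r$.

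*Imitation.* We return to the unconditioned network and reuse the links of the frozen layer. A class with a bulk member has $g_rs_r$ members in that layer. Split them into $g_r$ ordered teams of size $s_r$.

The links of $F_r$ act as in the conditioned system, and the bulk links are silent. Under view $y$, the $k$th team of $\Gamma$ imitates the $k$th link $j$ of $\Gamma(y)$, if there is one. The first team member whose real public part equals $z_j$ applies the conditioned decision function of $j$ to $y$ and its own private part. All other team members are silent. This is a valid rule, because teammates share a cell and so see one another's public parts.

The probability that some required imitator is not found is at most $N_rn_rg_r(1-p)^{s_r}\le\epsilon$. Given the windows of $F_r$ and the teams' public parts, the imitators' private parts are independent. Each has the law that the private part of its original has in the conditioned system, and the weights agree. The new rule therefore has value at least $V_D-3\epsilon$.

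It involves only links of $F_{r+1}$ in cells adjacent to busy cells. So we may take $K=\max_{r<1/\epsilon}\Delta N_rk_{r+1}$. Note that all the links used lie in $F_{1/\epsilon}$. ∎

## Appendix C: Proof of Theorem 1(b)

We use three published facts.

1. The vertices of a planar graph can be ordered so that, for each $v$, at most $\binom{D+2}{2}(2D+1)$ vertices $u$ are joined to $v$ by a path of length at most $D$ on which $u$ is least [9, Theorem 1.6].
2. For each positive integer $a$ there is $d$ such that every planar graph $G$ has a random vertex set $X$ with $\Pr(v\in X)\le1/a$ for all $v$, and with $G-X$ always of treedepth at most $d$ [10, Corollary 32]. In particular, $G-X$ has no path on $2^d$ vertices.
3. Fix $k$ and a finite label set. The vertex-labelled graphs with no $k$-vertex path as a subgraph are well-quasi-ordered by the label-preserving induced subgraph relation [12]. Hence every family of them has finitely many minimal members, up to isomorphism.

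Label each vertex of $G$ by its rounded weight, or as a relay. For any such labelled graph $G'$, let $v(G')$ be the best value of a $D$-rule in the network it defines, allowing infinite distances. A $D$-rule for a subgraph of $G$ is also one for $G$, since distances in $G$ are no larger.

For a link $i$, let $W_i$ be the union of one shortest path from $i$ to each vertex counted in Fact 1, including $i$ itself. Then
$$|W_i|\le z:=(D+1)\tbinom{D+2}{2}(2D+1).$$
If $\operatorname{dist}_G(i,j)\le D$, the least vertex on a shortest $i$–$j$ path is counted for both $i$ and $j$. So $W_i\cup W_j$ contains a shortest $i$–$j$ path.

Take an optimal $D$-rule and apply Fact 2 with $a=z/\epsilon$. For some outcome $X$, the links with $W_i\cap X\ne\emptyset$ contribute at most $\epsilon$ in total. Freeze them. Distances up to $D$ between the other links are the same in $G-X$ as in $G$. Thus $v(G-X)\ge V_D-\epsilon$.

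For each $\theta\in\{0,\epsilon,\dots,1\}$, consider the labelled graphs $G'$ with no $2^d$-vertex path and with $v(G')\ge\theta$. By Fact 3, the minimal members of all these families have at most $K$ vertices, for a constant $K$ independent of $G$.

Take $\theta$ to be $v(G-X)$ rounded down. Then $G-X$ contains one of these minimal graphs, which gives a $(K,D)$-rule of value at least $V_D-2\epsilon$. ∎

## Appendix D: Proof of Theorem 1(c)

Call the sets of mutually interfering links *cliques*. Take an optimal $D$-rule, write $x$ for the vector of all windows, and put $q_i(x)=\Pr(f_i=1\mid x)$. Losses at different transmitters are independent, so
$$V_D=\mathbb E\sum_is_i(x),\qquad s_i(x)=w_iC_i[t]\,q_i(x)\prod_{j\in I_i}(1-q_j(x)).$$
For a clique $U$, let $\ell_U(x)=\sum_{i\in U}q_i(x)$. Then
$$\sum_{i\in U}s_i(x)\le\min\{1,\ \ell_U(x)e^{1-\ell_U(x)}\}.\tag{1}$$
Fix $B\ge1$ with $Be^{1-B}\le\epsilon$.

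**Lemma 2.** *For every $\gamma>0$ there is $h(\gamma)$, independent of the network and the rule, such that each clique $U$ has a subset $F$ with $|F|\le h(\gamma)$ and*
$$\Pr\big(\ell_U(x)\le B\text{ and }q_i(x)>\gamma\text{ for some }i\in U\setminus F\big)\le\epsilon .$$

*Proof.* Put $\alpha=\delta^{D+1}$. Obtain $y$ from $x$ by erasing each window independently with probability $\alpha$.

For $j\ne i$ we have $\Pr(d_i(j)=D+1)\ge\alpha$. Hence, when $x_i$ is not erased, the observation of $i$ can be simulated from $y$ by discarding further data at random. So there are functions $g_i(y)\in[0,1]$, equal to zero when $x_i$ is erased, with
$$\mathbb E[g_i(y)\mid x]=(1-\alpha)q_i(x).$$
We use the same $y$ for all $i$. The sum $g(y)=\sum_{i\in U}g_i(y)$ satisfies $\mathbb E[g(y)\mid x]\le\ell_U(x)$.

We need the General Hypercontractivity Theorem [14, Chapter 10]. On a product of finite probability spaces whose atoms have mass at least $p$, the noise operator $\mathrm N_\varrho$ satisfies
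$$\|\mathrm N_\varrho\phi\|_2\le\|\phi\|_{\zeta/(\zeta-1)}\quad\text{whenever }\zeta>2\text{ and }0\le\varrho\le(\zeta-1)^{-1/2}p^{1/2-1/\zeta}.$$
Choose $\zeta$ so close to $2$ that $\varrho=\sqrt{1-\alpha}$ is allowed, and put $\kappa=1-2/\zeta>0$. For every event $E$ determined by $x$,
$$\mathbb E\big[\Pr(E\mid y)^2\big]=\|\mathrm N_{\sqrt{1-\alpha}}\mathbf 1_E\|_2^2\le\Pr(E)^{1+\kappa}.\tag{2}$$

Let $E_i=\{\ell_U\le B,\ q_i>\gamma\}$. Then $\sum_{i\in U}\Pr(E_i)\le B/\gamma$. For $\eta>0$, the set $F=\{i\in U:\Pr(E_i)>\eta\}$ therefore has at most $B/(\gamma\eta)$ members.

Choose disjoint events $E_i'\subseteq E_i$, for $i\in U\setminus F$, whose union is $E=\bigcup_{i\in U\setminus F}E_i$. Put $\varphi_i(y)=\Pr(E_i'\mid y)$. Then
$$(1-\alpha)\gamma\Pr(E)\le\mathbb E\sum_{i\in U\setminus F}\varphi_i(y)g_i(y).$$
For any $B'>0$, the part of this expectation on $\{g>B'\}$ is at most $\Pr(E\cap\{g>B'\})\le B/B'$, by Markov's inequality given $x$.

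On $\{g\le B'\}$, Cauchy–Schwarz bounds the sum by $(B'\sum_i\varphi_i^2)^{1/2}$. By (2) and disjointness, $\mathbb E\sum_i\varphi_i^2\le\eta^\kappa$. Hence
$$(1-\alpha)\gamma\Pr(E)\le B/B'+\sqrt{B'\eta^\kappa}.$$
Choosing $B'$ large and then $\eta$ small gives $\Pr(E)\le\epsilon$. ∎

*Layers.* Every possible value of $d_i(j)$ has probability at least $\sigma=(1-\delta)\delta^{D+1}$. Start with $F_0=\emptyset$ and $k_0=0$. Given $F_r$, put $\gamma_r=\pi_*\sigma^{k_r}$. Form $F_{r+1}$ by adding, for each clique, the set that Lemma 2 provides for $\gamma_r$. Then $|F_{r+1}|\le k_{r+1}:=k_r+b\,h(\gamma_r)$.

Since $V_D\le b$, some layer $F_{r+1}\setminus F_r$ with $r<1/\epsilon$ contributes at most $b\epsilon$. Write $F=F_r$, $\gamma=\gamma_r$ and $J=\mathcal L\setminus F_{r+1}$.

For $i\in J$ in clique $U$, call $x$ *good for $i$* if $\ell_U(x)\le B$ and $q_i(x)\le\gamma$. By (1) and Lemma 2,
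$$\mathbb E\Big[\sum_{i\in F}s_i(x)+\sum_{i\in J}s_i(x)\mathbf 1\{x\text{ good for }i\}\Big]\ge V_D-3b\epsilon.\tag{3}$$
Fix the windows outside $F$ at values for which (3) holds conditionally. Now $q_i$, $s_i$ and goodness are functions of $x_F$ alone.

*Sampling.* Let $o_i$ be the lossy observation of the links of $F$ by transmitter $i$. Let $\bar g_i(o_i)$ be the probability that $f_i=1$ given $o_i$, with the other windows fixed as above. Then $\mathbb E[\bar g_i(o_i)\mid x_F]=q_i(x_F)$. Every observation that is possible under $x_F$ has conditional probability at least $\sigma^{k_r}$, so it satisfies
$$\bar g_i(o_i)\le\sigma^{-k_r}q_i(x_F)=\pi_*q_i(x_F)/\gamma.\tag{4}$$

For $i\in J$, let $\theta_i$ be the maximum of $q_i(x_F)/\gamma$ over the $x_F$ that are good for $i$, or $0$ if there are none. Then $\theta_i\le1$ and
$$\sum_{i\in J}\theta_i\le\Theta_r:=|\Omega|^{k_r}bB/\gamma_r .$$

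Define a randomized rule in the real network as follows.

- A link $i\in F$ transmits with probability $\bar g_i(o_i)$.
- Each $i\in J$ is retained independently with probability $\theta_i$. If it is retained and its real current rate is $c_M$, it transmits with probability $\min\{1,\bar g_i(o_i)/(\pi_*\theta_i)\}$.
- There are no other transmissions.

Given $x_F$, the decisions are independent. A link $i\in J$ transmits with probability
$$\mathbb E\big[\min\{\pi_*\theta_i,\bar g_i(o_i)\}\mid x_F\big]\le q_i(x_F).$$
By (4), equality holds when $x_F$ is good for $i$. This link transmits only at the top rate, and no link interferes more often than before. So the value of the new rule is at least $V_D-3b\epsilon$.

More than $\Theta_r/\epsilon$ links are retained with probability at most $\epsilon$. Discarding those outcomes costs at most $b\epsilon$. Fixing the seed gives a $(K,D)$-rule of value at least $V_D-4b\epsilon$, with $K=\max_{r<1/\epsilon}\lceil k_r+\Theta_r/\epsilon\rceil$. ∎

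## Appendix E: Proof of Theorem 2

*The query tree.* Take an optimal elimination $D$-rule. We may assume that it always leaves a winner. In each round, reveal the window entries common to the active set one at a time, oldest first for each link.

This gives a finite tree. An internal node $u$ reveals the next entry of a link $j(u)$ and has at most $M$ children. Each link is queried at most $D+1$ times on a path. Each leaf names a winner. Given a node, the windows are independent and are conditioned on the prefixes revealed before it.

Let $\mathcal A_u$ be the set of winners at the leaves descending from $u$. Every member of $\mathcal A_u$ can see all entries revealed at $u$ and at its ancestors.

For a set $W$ of links, let $\mu_{u,W}$ be the product law in which the windows of $W$ are conditioned on the prefixes revealed before $u$, and all other windows are unconditioned. Let $\phi_{u,W}(U)$ be the best value under $\mu_{u,W}$ of an elimination $D$-rule on the subnetwork $U$, with $\phi_{u,W}(\emptyset)=0$. In the rules built below, a round that removes nobody can be merged with the next, and a round that removes a lone survivor can be omitted.

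*Certificates.* Fix an integer $d$, to be chosen later. Put
$$n_0=1,\qquad n_{h+1}=Mn_h+1,\qquad n=n_d,\qquad \xi=\epsilon/(2n).$$
Choose an integer $s\ge M$ with $(1-p^n)^s\le\xi$. Put $b_n=0$ and $b_r=b_{r+1}+s^{r+1}+n$ for $0\le r<n$.

Let $|W|\le n$, let $\theta$ be a multiple of $\xi$, and let $0\le r\le n$. We say that $u$ *carries $(W,\theta)$ at rank $r$* if, for every set $B$ of at most $b_r$ links disjoint from $W$, there is a set $U$ with
$$W\subseteq U\subseteq\mathcal A_u\setminus B,\qquad |U|\le s^r,\qquad\phi_{u,W}(U)\ge\theta .$$

An internal node $u$ is *essential* if there are $W$, $\theta$ and $r<n$ such that both of the following hold:

- some child of $u$ carries $(W,\theta)$ at rank $r$, and $j(u)\in W$;
- $u$ carries no pair $(W',\theta-\xi)$ at rank $r+1$ with $W'\subseteq W\setminus\{j(u)\}$.

**Lemma 3.** *Every root-to-leaf path has at most $N(d)$ essential nodes, where $N(d)\ge1$ does not depend on the network or the tree.*

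*Proof.* Suppose a path has very many essential nodes. For each, choose a witnessing child and triple $(W,\theta,r)$. Necessarily $0<\theta\le1$. Pass to a subfamily with common $(\theta,r)$ and distinct links $j(u)$. Each set $W$ then occurs at most $n$ times.

The sunflower lemma [16] says that more than $n!(k-1)^n$ distinct sets of size at most $n$ include $k$ whose pairwise intersections all equal one core. Pass to such a subfamily, with core $W_0$. Discard the at most $n$ nodes with $j(u)\in W_0$. The revealed prefixes of $W_0$ change at most $n(D+1)$ times along the path, so pass to a subfamily on which they agree.

If the original family was large enough, more than $b_0$ nodes remain. Call them $u_1,u_2,\dots$ in path order, with witnessing children $u_a'$ and sets $W_a$. The petals $W_a\setminus W_0$ are nonempty and disjoint. We show that $u_1$ carries $(W_0,\theta-\xi)$ at rank $r+1$, which contradicts the choice of its witness.

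Let $B$ be disjoint from $W_0$, with $|B|\le b_{r+1}$. We choose $s$ indices $a$ and sets $U_a$ successively. At each step let $B'$ be the union of $B$ and the sets $U_a\setminus W_0$ already chosen. Then $|B'|\le b_r\le b_0$, so some petal $W_a\setminus W_0$ avoids $B'$, and its index is new. The certificate at $u_a'$ supplies a set $U_a$ that avoids $B'$. The resulting sets $U_a\setminus W_0$ are disjoint. The union $U$ of the $U_a$ lies in $\mathcal A_{u_1}\setminus B$ and has at most $s^{r+1}$ members.

On $U$, process the chosen indices in increasing order. At index $a$, the active set $\bigcup_{a'\ge a}U_{a'}$ lies in $\mathcal A_{u_a}$. So all its members can test whether the real windows of $W_a\setminus W_0$ begin with the prefixes revealed before $u_a'$. If they do, keep $U_a$ and run its best rule. Otherwise eliminate $U_a\setminus W_0$ and continue.

The tests are independent, and each succeeds with probability at least $p^n$. Under $\mu_{u_1,W_0}$, given that the first success is at $a$, the windows of $U_a$ have law $\mu_{u_a',W_a}$. The value is therefore at least $(1-\xi)\theta\ge\theta-\xi$. ∎

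*Choice of $d$.* For an internal node $u$, let $\gamma(u)$ be the probability that $j(u)$ wins, given that $u$ is reached. The expected sum of $\gamma$ along the random path equals the expected number of queries of the winner, so it is at most $D+1$. Define
$$\eta_0=1,\qquad d_k=\Big\lceil\frac{D+1}{\epsilon\eta_k}\Big\rceil,\qquad\eta_{k+1}=\min\Big\{\frac{\eta_k}2,\frac{\epsilon}{N(d_k)}\Big\}.$$
The intervals $[\eta_{k+1},\eta_k)$ are disjoint. So for some $k<(D+1)/\epsilon$, the probability that the winner is queried at a node with $\gamma\in[\eta_{k+1},\eta_k)$ is at most $\epsilon$. Fix this $k$, take $d=d_k$, and call $u$ *heavy* if $\gamma(u)\ge\eta_k$.

*Keep* a leaf if its path has at most $d$ heavy nodes, and every node on the path that queries its winner is heavy or inessential. By Markov's inequality, the first condition fails with probability at most $\epsilon$. By the choice of $k$ and Lemma 3, the second fails with probability at most $\epsilon+N(d)\eta_{k+1}\le2\epsilon$.

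Let $v(u)$ be the conditional expected payoff at $u$, counting only kept leaves. Let $J_u$ be the set of winners at kept leaves descending from $u$. Let $h(u)\le d$ be the largest number of heavy nodes on a path from $u$ to a kept leaf, or $0$ if there is none.

**Claim.** *Every node $u$ carries some $(W,\theta)$ at a rank $r$ with*
$$W\subseteq J_u,\qquad r+|W|\le n_{h(u)},\qquad\theta\ge v(u)-(r+1)\xi .$$

We argue upward from the leaves. If $J_u$ is empty, take $(\emptyset,0)$ at rank $0$. At a kept leaf with winner $i$, take $W=\{i\}$ and rank $0$, and let $\theta$ be $v(u)$ rounded down to a multiple of $\xi$.

At any other node, let $(W_c,\theta_c,r_c)$ be the data of child $c$. Choose a child $c^*$ with $v(c^*)\ge v(u)$. If $j(u)\notin W_{c^*}$, then $u$ inherits the data of $c^*$, because $\mu_{u,W_{c^*}}=\mu_{c^*,W_{c^*}}$ and $\mathcal A_{c^*}\subseteq\mathcal A_u$.

Otherwise $j(u)\in J_u$, so $u$ is inessential or heavy. If it is inessential, it carries a proper subset of $W_{c^*}$, with value $\theta_{c^*}-\xi$, at rank $r_{c^*}+1$. This meets all three requirements.

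If $u$ is heavy, put $W=\bigcup_cW_c$ and $r=1+\max_cr_c$. Then
$$r+|W|\le1+Mn_{h(u)-1}=n_{h(u)}.$$
Let $B$ be disjoint from $W$, with $|B|\le b_r$. For each child, use its certificate to choose $U_c$ avoiding $B\cup(W\setminus W_c)$. This is possible because $b_r+n\le b_{r_c}$. The set $U=\bigcup_cU_c$ contains $W$, lies in $\mathcal A_u\setminus B$ and has at most $s^r$ members.

Let the members of $U$ read the entry queried at $u$, keep $U_c$ for the observed child $c$, and run its best rule. Since $j(u)\in W$, each child occurs under $\mu_{u,W}$ with its probability in the tree. Since $U_c\cap W=W_c$, the windows of $U_c$ then have law $\mu_{c,W_c}$. The value is at least
$$\sum_c\Pr(c\mid u)\,\theta_c\ge v(u)-r\xi .$$
Rounding this sum down to a multiple of $\xi$ proves the claim.

At the root nothing is conditioned. Taking $B=\emptyset$ gives an elimination $D$-rule on at most $s^n$ links. Its value is within $3\epsilon+(n+1)\xi\le4\epsilon$ of that of the original tree. Let $K$ be the largest $s^n$ over the finitely many possible $k$. ∎

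## Appendix F: Proof of Proposition 1

Apply Theorems 1 and 2 with a sufficiently small constant multiple of $\epsilon$. A set of at most $K$ links has boundedly many $D$-rules, and each can be evaluated in constant time. Enumerating all such sets handles Setting 4, and Setting 3 with complete interference.

In Settings 1 and 2, normalize and round the weights as in the proofs. The *type* of a set of at most $K$ links is its collection of rounded weights and mutual delays capped at $D+1$, up to renaming the links. There are boundedly many types, and the type determines the best value.

*Setting 1.* Compute the set $F_{1/\epsilon}$ of Appendix B. This takes a bounded number of passes, with constant work per link. Join two of its links if either delay between them is at most $D$. The resulting graph has bounded degree, so its connected sets of at most $K$ vertices can be listed in time $O(L)$.

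Let $g$ be a constant larger than the number of listed sets that can meet, or be adjacent to, any $K$ given vertices. Retain $g$ listed sets of each type, or all of them if there are fewer.

In any set of at most $K$ vertices, a component that was not retained can be replaced by a retained set of the same type that neither meets nor is adjacent to the other components. This preserves the type of the whole set. So it suffices to search the union of the retained sets, which has bounded size.

*Setting 2.* Having a given type is a first-order property of a tuple of vertices in the labelled graph $G$. On a class of bounded expansion, such as planar graphs, the solutions of a fixed first-order query can be enumerated with constant delay after linear preprocessing [18]. Find one tuple of each type that occurs, and take the best.

*Setting 3 with geometric interference.* Let $k=\lceil32/\epsilon\rceil$. For $a\in\{0,\dots,k-1\}$, discard a link at $(u,v)$ if $\lfloor u/\rho\rfloor$ or $\lfloor v/\rho\rfloor$ is congruent to $a$ modulo $k$. The remaining links lie in squares of side less than $k\rho$ that do not interfere with one another. Each square splits into at most $b=\lceil\sqrt2k\rho\rceil^2$ cliques.

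Each link is discarded for at most two values of $a$. For each square, freeze everything outside it. This shows that, for some $a$, the optimal values of the squares sum to at least $(1-2/k)V_D(w)$.

For every $a$, find the best $(K,D)$-rule in each square, and return the best shift. Lemma 1 and Theorem 1(c), each with accuracy $\epsilon/16$, give value at least $(1-\epsilon/16)^3V(w)$. The time is $O(L^K)$. ∎

## Appendix G: Proof of Theorem 3

We return to the original units. Choose $T>\max(D,\tau_{\max})$ so that
$$P^{T-D}(c,c')\ge\Big(1-\frac{\epsilon}{8L}\Big)\pi(c')\ \text{ for all }c,c',\qquad L^3c_M\,\delta^{\,T-\tau_{\max}+1}\le\frac{\epsilon\bar c}{8}.$$
The chain mixes geometrically, so $T=\tau_{\max}+O(\log(L/\epsilon))$ suffices.

Fix $t\ge T$ and put $w=Q[t-T]$. Let $\mathcal F$ be generated by $w$ and the channel states at time $t-T$. A single link always transmitting shows that $V^*(w)\ge\bar c\|w\|_\infty$.

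Given $\mathcal F$, the joint law of the windows is pointwise at least $1-\epsilon/8$ times the stationary law. Losses of reports issued from time $t-T$ on are independent of $\mathcal F$ and of the channels.

Some transmitter is missing a weight with probability at most $L^2\delta^{T-\tau_{\max}+1}$. That event costs at most $Lc_M\|w\|_\infty$ in weighted service. With Proposition 1, this gives
$$\mathbb E\Big[\sum_lw_lS_l[t]\,\Big|\,\mathcal F\Big]\ge\Big(1-\frac\epsilon8\Big)\Big(1-\frac\epsilon4\Big)V^*(w)-\frac\epsilon8V^*(w)\ge\Big(1-\frac\epsilon2\Big)V^*(w).$$

Let $\Phi[t]=\sum_lQ_l[t]^2$. Since $|A_l[t]-S_l[t]|\le a$ and $|Q_l[t]-w_l|\le aT$,
$$\Phi[t+1]-\Phi[t]\le La^2(2T+1)+2\sum_lw_l(A_l[t]-S_l[t]).$$
The hypothesis on $\lambda$ gives $w\cdot\lambda\le(1-\epsilon)V^*(w)$. Therefore
$$\mathbb E\big[\Phi[t+1]-\Phi[t]\big]\le La^2(2T+1)-\epsilon\bar c\;\mathbb E\Big[\max_lQ_l[t-T]\Big].$$
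Summing over $t$ and using $\Phi\ge0$ gives the stated bound. ∎
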